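\documentclass[11pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\arctanh}{\operatorname{arctanh}}
\newcommand{\qEA}{q_{\mathrm{EA}}}

\begin{document}

\title{The Cluster Variational Method Finds the Griffiths Temperature of the 2D Edwards-Anderson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cluster Variational Method (CVM) predicts a spurious spin glass transition in the two dimensional $\pm J$ Edwards-Anderson model. We prove that larger plaquettes do not remove it. With plaquettes of side $\ell\to\infty$ the free energy becomes exact, but the temperature at which its global minimizers acquire an extensive Edwards-Anderson parameter converges to the Griffiths temperature, that is, to Onsager's critical temperature of the pure ferromagnet. For elementary plaquettes we locate the instability of the paramagnetic solution exactly. On an $L\times L$ sample it occurs at $\beta=\frac12\log\frac{5+\sqrt{17}}4+\Theta(1/\log L)$, so the limit is $0.412$ and not the value $0.79$ extrapolated from simulations. The minimizers are magnetized at every lower temperature. Finally, every level of the CVM with overlapping squares orders at some positive temperature, and at all temperatures if the couplings are Gaussian.
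\end{abstract}

\maketitle

\section{Introduction}

In the 2D Edwards-Anderson (EA) model, $N=L^2$ spins $s_x=\pm1$ occupy a periodic square lattice. A configuration $\sigma$ has energy
\[
\mathcal H(\sigma)=-\sum_{\langle x,y\rangle}J_{xy}s_xs_y
\]
and probability $e^{-\beta\mathcal H(\sigma)}/Z$. The couplings are independent, equal to $+1$ with probability $\rho$ and to $-1$ otherwise. The spin glass is $\rho=1/2$. The ferromagnet $\rho=1$ orders at
\[
\beta_c=\tfrac12\log(1+\sqrt2)\simeq0.4407 .
\]
For $\rho<1$ one calls $1/\beta_c$ the Griffiths temperature \cite{griffiths}. Below it, rare ferromagnetic domains are locally ordered. The spin glass itself does not order there. Its Gibbs state remains unique on a strictly larger range of temperatures \cite{desantis}, and is expected to be unique for all $T>0$.

Kikuchi's Cluster Variational Method (CVM) \cite{kikuchi,pelizzola} approximates the free energy using marginals on small regions. Generalized Belief Propagation (GBP) \cite{yedidia} searches for its stationary points on a given sample. The appeal of the method is that it can be improved by enlarging the regions. Schlijper proved that the free energy of homogeneous models converges along suitable sequences of regions \cite{schlijper}. Critical temperatures of the ferromagnet are also seen to converge numerically \cite{brush,pelizzola,votyakov}, although we know of no proof. The method was brought to finite dimensional spin glasses in the same spirit \cite{rcvm}, and in 2D the lowering of the spurious critical temperature has served as a measure of progress.

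Dom\'inguez, Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{source} studied the plaquette approximation on single samples with $L\le256$. They found that local magnetizations appear at $\beta\simeq0.79$, close to the value $0.78$ of a gauge fixed population dynamics. They read this agreement as evidence for a bulk spin glass instability of the approximation, rather than a Griffiths instability. On small samples they also saw the paramagnetic solution recover the lowest free energy at low $T$.

Zhou and Wang \cite{zhouwang}, using a related algorithm, found a different dependence on $L$ and attributed the instability to unfrustrated patches. The mechanism that we make rigorous is theirs. It was taken up in \cite{lage}, which left open whether the agreement with the population dynamics is accidental. To our knowledge the threshold for $L\to\infty$ has not been determined, nor its behavior for growing regions.

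This paper answers both questions. In Sec.~\ref{cvm} we define the approximations and state the results. Sec.~\ref{one} shows that for elementary plaquettes the instability drifts, as $1/\log L$, to Kikuchi's ferromagnetic value $0.412$. Secs.~\ref{high} and \ref{low} prove the main result: as the plaquettes grow, the CVM transition converges to $\beta_c$ for every $\rho>0$. This is the right answer for the ferromagnet and a wrong one for the spin glass. Sec.~\ref{overlap} shows that overlapping regions do not remove the transition either. Sec.~\ref{end} summarizes the results and lists what remains open.

\section{CVM approximations of EA 2D}
\label{cvm}

Tile the lattice with square plaquettes $P$ of $(\ell+1)\times(\ell+1)$ sites, where $L\ge3\ell$ is a multiple of $\ell$. Neighboring plaquettes share a side $e$ of $\ell+1$ sites, and four plaquettes share a corner $i$. Beliefs are probability distributions $b_P$ whose marginals agree on common sides. With $H$ the Shannon entropy, the CVM free energy $F$ is given by
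\begin{equation}
\Phi=-\beta F=\sum_P\varphi_P(b_P),\qquad
\varphi_P(b)=\langle W_P\rangle_b+H(b)-\frac12\sum_{e\subset P}H(b_e)+\frac14\sum_{i\in P}H(b_i).
\label{phi}
\end{equation}
Here $W_P$ is the sum of $\beta J_{xy}s_xs_y$ over the bonds of $P$, with the bonds lying in a side counted with weight $1/2$. The case $\ell=1$ is the approximation of \cite{source}.

Below, $c$ and $C$ are positive constants that may change from line to line. Sides have only $O(\ell)$ sites, so both $\max\Phi$ and $\log Z$ are within $CN/\ell$ of the log partition function of the decoupled interiors of the plaquettes. The free energy per spin is therefore exact as $\ell\to\infty$.

Let $m_x=\langle s_x\rangle_b$ and $\qEA=N^{-1}\sum_xm_x^2$. We call an approximation \emph{ordered} at $\beta$ if there is $q_0>0$ such that, with probability tending to one as $L\to\infty$, every global maximizer of $\Phi$ has $\qEA\ge q_0$. Let $\beta_{\rm SG}(\ell)$ be the infimum of such $\beta$.

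\begin{theorem}\label{main}
Let $0<\rho\le1$.

(a) If $\beta<\beta_c$ and $\ell\ge\ell_0(\beta)$, then $\Phi$ has a unique maximizer, for every $L$, all real couplings with $|J_{xy}|\le1$, and every inverse temperature in $[0,\beta]$. By spin flip symmetry it has $\qEA=0$.

(b) If $\beta>\beta_c$ and $\ell\ge\ell_0(\beta)$, the approximation is ordered at $\beta$.

Consequently $\lim_{\ell\to\infty}\beta_{\rm SG}(\ell)=\beta_c$.
\end{theorem}

For $\ell=1$, let $\beta_{\rm inst}(L)$ be the smallest $\beta$ at which the Hessian of $F$ at the paramagnetic solution of a sample is not positive definite. Kikuchi's critical point for the ferromagnet \cite{kikuchi} is
\[
\beta_K=\arctanh\frac{\sqrt{17}-1}8=\frac12\log\frac{5+\sqrt{17}}4\simeq0.4123 .
\]

\begin{theorem}\label{plaq}
Let $\ell=1$ and $0<\rho<1$.

(a) Every sample has $\beta_{\rm inst}\ge\beta_K$. With probability tending to one,
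\[
c/\log L\le\beta_{\rm inst}(L)-\beta_K\le C/\log L .
\]

(b) The approximation is ordered at every $\beta>\beta_K$.
\end{theorem}

Another way of enlarging the plaquette is to use all the $n\times n$ squares of sites. The counting numbers are then $+1$ for the $n\times n$ and $(n-1)\times(n-1)$ squares, and $-1$ for the $n\times(n-1)$ rectangles of both orientations.

\begin{theorem}\label{over}
For every $n\ge2$ and $0<\rho<1$, the CVM with overlapping $n\times n$ squares is ordered at all sufficiently large $\beta$. With Gaussian couplings it is ordered at every $\beta>0$.
\end{theorem}

\subsection{Rare regions}

All our proofs of order use the same reduction. The functional $\Phi$ is a sum of local terms, continuous in the beliefs and the couplings. Group these terms periodically into cells, and let $\varphi$ be the contribution of one cell.

\begin{lemma}\label{rare}
Fix a pattern of couplings, the same in every cell, with values in the support of the disorder. Suppose that some consistent beliefs $b^*$ on $\mathbb Z^2$ give $\varphi=\varphi_0$ in every cell. Suppose also that $\varphi(b)<\varphi_0$ for all consistent beliefs $b$ on the regions of one cell that have all $m_x=0$. Then the approximation is ordered.
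\end{lemma}

\begin{proof}
By compactness, $\varphi(b)\le\varphi_0-3\gamma+C\sum_xm_x^2$ for some $\gamma>0$, the sum running over the sites of those regions. Call a block of $M\times M$ cells \emph{special} if the couplings in it, and in a fixed margin around it, are so close to the pattern that $\varphi$ changes by at most $\gamma$.

Let $b$ be a global maximizer. Along the boundary of a special block draw a frame of bounded width, such that no region meets both its inside and its outside. Define new beliefs as follows. Spins of the frame are uniform and independent of everything else. The other spins of a region follow $b^*$ if they are inside and $b$ if they are outside.

These beliefs are consistent, and only $O(M)$ cells involve the frame. Since they cannot improve on $b$, the block contributes at least $M^2(\varphi_0-\gamma)-CM$ to $\Phi(b)$. It also contributes at most $M^2(\varphi_0-2\gamma)+C\sum m_x^2$. For a large fixed $M$ it follows that $\sum m_x^2\ge1$ over the block and its margin. Special blocks have positive density by the law of large numbers.
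\end{proof}

For the functional (\ref{phi}) a cell is one plaquette, and we use the pattern $J\equiv1$. Let $\varphi^*$ be the maximum of $\varphi$ over all distributions on one plaquette. Any such distribution extends to consistent beliefs by reflection in the sides. By Lemma~\ref{rare}, order therefore follows from
\begin{equation}
\varphi(b)<\varphi^*\quad\text{whenever all the $m_x$ vanish.}
\label{crit}
\end{equation}
We will also need to know that a nearly frozen corner is never optimal.

\begin{lemma}\label{corner}
There is $\delta=\delta(\beta)>0$, independent of $\ell$, such that $\varphi(b)\le\varphi^*-\delta$ whenever some corner spin takes one of its values with probability at most $\delta$.
\end{lemma}

\begin{proof}
Replace that spin by an independent one that takes the rare value with probability $u$. Let $h$ be the binary entropy. The entropy of each region containing the corner increases by an amount between $h(u)-h(\delta)$ and $h(u)$. These regions have coefficients $1,-\frac12,-\frac12,\frac14$. Hence $\varphi$ increases by at least
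\[
\tfrac14h(u)-\tfrac54h(\delta)-2\beta(u+\delta).
\]
Choose $u$ with $h(u)>8\beta u$, and then $\delta$ small.
\end{proof}

\section{Critical temperature of elementary plaquettes}
\label{one}

In this section $\ell=1$, so a side is a link. The paramagnetic solution has beliefs
\[
p_P\propto\prod_{e=ij\subset P}(1+r_es_is_j),\qquad r_e=\tanh(\beta J_e+U_{P'\to e}),
\]
where $P'$ is the plaquette across $e$. The fields obey the dual equations of \cite{dual},
\begin{equation}
\tanh U_{P\to e}=r_e':=\prod_{f\subset P,\,f\ne e}r_f .
\label{dual}
\end{equation}
If the three factors have moduli $a_1,a_2,a_3$, the corresponding row of the Jacobian of this update has absolute sum
\begin{equation}
1-\frac{(1-a_1a_2)(1-a_1a_3)(1-a_2a_3)}{1-(a_1a_2a_3)^2}<1 .
\label{row}
\end{equation}
So there is at most one solution.

Assume $\tau=\tanh\beta<1/2$ and write $\tau=t/(1+t^2)$ with $t<1$. The ferromagnet has the solution $r_e=t$, $U=\bar U=\arctanh t^3$. For any sample the update is a contraction of the cube $|U|\le\bar U$. The solution therefore exists, and
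\begin{equation}
\underline r(t)\le J_er_e\le t,\qquad
\underline r(t)=\tanh(\beta-\bar U)=t\,\frac{1-t^2-t^4}{1+t^2-t^4}.
\label{range}
\end{equation}

\subsection{Stability of the paramagnetic solution}

Write a variation of the beliefs as $\delta b_P=p_Pf$ with $\langle f\rangle=0$. Let $E_R$ be the conditional expectation given the spins in $R$. The second variation of $-\varphi_P$ is
\[
\|f\|^2-\frac12\sum_e\|E_ef\|^2+\frac14\sum_i\|E_if\|^2 ,
\]
with norms in $L^2(p_P)$. The parts of $f$ that are even and odd under spin flip decouple.

For even $f$ we have $E_if=0$. The operator $\sum_eE_e$ maps such $f$ into the span of the four centered products $s_is_j$. There it acts as the identity plus the Jacobian of (\ref{dual}). By (\ref{row}) its eigenvalues are less than $2$, so the even part is positive definite.

For odd $f$ put $x_i=\delta m_i$. Let $\Gamma$ and $\Gamma_e$ be the correlation matrices of the plaquette and of a link. Then $\|f\|^2\ge x^T\Gamma^{-1}x$, with equality exactly when $f$ is linear in the spins. Any vector $x$ on the lattice defines in this way a consistent variation. So the solution is stable if and only if $\sum_PQ_P$ is positive definite, where
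\[
Q_P(x)=x^T\Gamma^{-1}x-\frac12\sum_ex^T\Gamma_e^{-1}x+\frac14\sum_ix_i^2 .
\]

Set $R=r_er_e'$, which does not depend on $e$, and $w=(1-R)/(1+R)$. For $e=ij$ let $u_e=(x_i+x_j)/2$ and $v_e=(x_i-x_j)/2$. The correlation of two spins is the sum of the products of the $r$'s along the two arcs joining them, divided by $1+R$. Direct multiplication gives
\[
w\,x^T\Gamma^{-1}x=\sum_e\Bigl(\frac{1-r_e}{1+r_e}u_e^2+\frac{1+r_e}{1-r_e}v_e^2\Bigr),\qquad
\tfrac12x^T\Gamma_e^{-1}x=\frac{u_e^2}{1+\xi_e}+\frac{v_e^2}{1-\xi_e},
\]
where $\xi_e=(r_e+r_e')/(1+R)$. With $g(r)=r/(1+r)$ we obtain
\begin{equation}
wQ_P=\sum_e(A_eu_e^2+B_ev_e^2),\qquad
A_e=\frac w4-g(r_e)+g(r_e'),\quad B_e=\frac w4-g(-r_e)+g(-r_e').
\label{AB}
\end{equation}

In the ferromagnet $\xi=\tau/(1-2\tau^2)$, and
\begin{equation}
\frac{4A}{w}=1-\frac{4\tau}{1+\xi}=\frac{(1-2\tau)(1-\tau-4\tau^2)}{1+\tau-2\tau^2}.
\label{ferro}
\end{equation}
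This changes sign at $\beta_K$, where $t=t_K=0.48053\ldots$. Frustration can make the coefficients $A_e$ negative well before $\beta_K$. The next lemma shows that it nevertheless cannot bring the instability forward.

\begin{lemma}\label{local}
For $\beta<\beta_K$ every $Q_P$ is positive definite. At $\beta=\beta_K$, uniformly in the sample, $Q_P\ge c\sum_{ij\subset P}(|x_i|-|x_j|)^2$ for all $P$, and $Q_P\ge c\sum_{i\in P}x_i^2$ for frustrated $P$.
\end{lemma}

\begin{proof}
For $t\le0.36$ we have $\underline r(t)\ge0.76\,t$, since $\underline r(t)/t$ is decreasing. For $0.36\le t\le t_K$ we have $\underline r(t)\ge0.275$: clearing the denominator gives a concave polynomial that is positive at both ends.

\emph{Unfrustrated plaquettes.} After flipping spins, all $r_e$ are positive. Note that $w=1-2g(R)$. If $t\le0.36$, then $B_e>0$ and
\[
A_e\ge\tfrac14-g(t)+r_e'\Bigl(\frac1{1+r_e'}-\frac{r_e}2\Bigr)\ge\tfrac14-g(t)+\tfrac13t^3>0 .
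\]
Otherwise all $r_e\in[0.275,t_K]$. Number the links cyclically and put $\delta_e=g(t_K)-g(r_e)\in[0,0.109]$. With $\chi(y)=y(1+r_1)^2/(1+r_1y)^2$,
\[
\frac{\partial}{\partial\delta_1}\sum_eA_e=1-\bigl[\chi(r_2r_3)+\chi(r_2r_4)+\chi(r_3r_4)-2\chi(r_2r_3r_4)\bigr].
\]
The bracket increases with $r_2,r_3,r_4$, because $y\chi'(y)$ is increasing for $r_1y<2-\sqrt3$. When these three equal $t_K$ it also increases with $r_1$, as one sees from $\partial\chi/\partial r_1=2(1+r_1)y(1-y)/(1+r_1y)^3$. Its value when all four equal $t_K$ is less than $0.792$, and at that point every $A_e$ vanishes. Hence
\begin{equation}
\sum_eA_e\ge0.208\sum_e\delta_e .
\label{sumA}
\end{equation}

Let $d=|\delta_1-\delta_3|$. Since $\partial g(r_1y)/\partial g(r_1)=\chi(y)\in[0,0.411]$ for $y\le t_K^2$, we have $d\le|A_1-A_3|\le\sqrt2\,d$. Also $A_e\ge\frac14-g(t_K)>-0.075$, so $A_1+A_3\ge d-0.15$.

Next, $B_e':=B_e-0.001\ge0.098+r_e/(1-r_e)$. This is at least $0.477$, and at least $0.877$ if $\delta_e\le0.02$. So $G=4/(1/B_2'+1/B_4')$ is at least $0.95$, and at least $1.23$ if $\min(\delta_2,\delta_4)\le0.02$.

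Let $\bar x$ be the mean of the four $x_i$. Then $u_{1,3}=\bar x\pm z$ with $2|z|\le|v_2|+|v_4|$, so $B_2'v_2^2+B_4'v_4^2\ge Gz^2$. Minimizing over $z$,
\[
A_1u_1^2+A_3u_3^2+B_2'v_2^2+B_4'v_4^2\ge\bar x^2\Bigl[A_1+A_3-\frac{2d^2}{d-0.15+G}\Bigr].
\]
The fraction is at most $0.19\,d$ when $G\ge1.23$, and always at most $0.24\,d\le0.2\,d+0.005$. In either case it is at most $0.2\,d+0.4\min(\delta_2,\delta_4)$. Add the same inequality with the pairs $(1,3)$ and $(2,4)$ exchanged. The two fractions sum to at most $0.2\sum_e\delta_e$, and (\ref{sumA}) gives
\[
wQ_P\ge0.008\,\bar x^2\sum_e\delta_e+0.001\sum_ev_e^2 .
\]
This proves the claims for unfrustrated $P$, since $\delta_e>0$ when $\beta<\beta_K$.

\emph{Frustrated plaquettes.} After flipping spins, exactly one $r_e$ is negative. Exchange $u_e$ and $v_e$ on that link, which amounts to taking $x$ antiperiodic around $P$. Fourier analysis on the cycle then gives
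\[
\sum_e v_e^2\ge\kappa\sum_e u_e^2,\qquad \kappa=\tan^2(\pi/8)=3-2\sqrt2 .
\]
With $r=|r_e|$ and $y=|r_e'|$, each term of (\ref{AB}) reads $-a_eu_e^2+B_ev_e^2$, where
\[
a_e=\frac r{1+r}+\frac y{1-y}-\frac w4,\qquad B_e=\frac w4+\frac r{1-r}+\frac y{1+y},\qquad w=\frac{1+ry}{1-ry}.
\]
It suffices to bound $\kappa\min_eB_e-\max_ea_e$ away from zero. For $t\le0.36$ this quantity is at least
\[
\kappa(\tfrac14+0.76\,t)-g(t)-t^3/(1-t^3)+\tfrac14,
\]
which is decreasing in $t$ and exceeds $0.02$ at $t=0.36$.

Otherwise $r\in[0.275,t_K]$ and $y\le t_K^3$. At fixed product $ry$, both $a_e$ and $B_e$ increase with $r$; for $a_e$ this uses $r(1-y)^2/(1+r)^2>0.13>y$. So if $(r,y)$ now refers to the weakest link, the quantity is at least
\[
\Delta(r,y)=\kappa\Bigl(\frac r{1-r}+\frac y{1+y}\Bigr)+\frac{1+\kappa}4\,\frac{1+ry}{1-ry}-g(t_K)-\frac{ry}{t_K-ry}.
\]
We have $\partial_y\Delta\le\kappa-1.4\,r<0$. At $y=t_K^3$ we have $\partial_r\Delta\ge0.326-0.293>0$. Therefore $\Delta\ge\Delta(0.275,t_K^3)>0.001$.
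\end{proof}

\begin{proof}[Proof of Theorem~\ref{plaq}(a)]
Lemma~\ref{local} gives $\beta_{\rm inst}\ge\beta_K$. The rest is an argument of Lifshitz type.

Divide the lattice into boxes with sides between $M$ and $2M$, where $M$ is a large multiple of $\sqrt{\log L}$. Plaquettes with no common link are frustrated independently, with positive probability. By a Chernoff bound, with probability tending to one every box contains at least $cM^2$ frustrated plaquettes. The Poincar\'e inequality for $|x|$ then gives, in each box,
\[
\sum_i x_i^2\le CM^2\sum_{ij}(|x_i|-|x_j|)^2+C\sum_{P\ \rm frustrated}\ \sum_{i\in P}x_i^2 .
\]
By Lemma~\ref{local}, $\sum_PQ_P\ge cM^{-2}\sum_i x_i^2$ at $\beta_K$. Since (\ref{dual}) is a contraction, the fields are uniformly Lipschitz in $\beta$ near $\beta_K$. Stability therefore persists up to $\beta_K+c/\log L$.

Now let $M$ be a small multiple of $\sqrt{\log L}$. With probability tending to one, some box of side $M$ has $J\equiv1$. In its central half the fields are within $Ce^{-cM}$ of $\bar U$, again by contraction. Take for $x$ the lowest Dirichlet mode of that central half. By (\ref{AB}) and (\ref{ferro}),
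\[
\sum_PQ_P(x)\le\bigl[-c(\beta-\beta_K)+CM^{-2}\bigr]\sum_i x_i^2
\]
for $\beta$ slightly above $\beta_K$. This is negative at $\beta=\beta_K+C'/\log L$.
\end{proof}

\subsection{The paramagnetic solution does not come back}

\begin{proof}[Proof of Theorem~\ref{plaq}(b)]
We verify (\ref{crit}). If all $m_i=0$, each $b_e$ is determined by the probability $z_e$ that its two spins agree. The Gibbs variational principle gives
\[
\varphi(b)\le\log\Bigl[2\sum_\sigma\prod_{e=ij}e^{\beta s_is_j/2}\,b_e(s_i,s_j)^{1/2}\Bigr].
\]
The sum is the trace of a product of four commuting matrices, with eigenvalues $(e^{\beta/2}\sqrt{z_e}\pm e^{-\beta/2}\sqrt{1-z_e})/\sqrt2$. By H\"older's inequality,
\[
e^{\varphi(b)}\le\max_{0\le z\le1}\bigl[e^{2\beta}z^2+6z(1-z)+e^{-2\beta}(1-z)^2\bigr].
\]
If $\tau<1/2$, the maximum is at $2z-1=\tau/(1-2\tau^2)$, and the paramagnetic solution of the ferromagnet gives equality at every step. For $\beta>\beta_K$ that solution is not a local maximum of $\varphi$, by (\ref{ferro}). If $\tau\ge1/2$, then $e^{2\beta}\ge3$ and the maximum is $e^{2\beta}$. The belief concentrated on the all-plus configuration has $\varphi=2\beta$, and $2\beta<\varphi^*$ by Lemma~\ref{corner}.
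\end{proof}

\section{Large plaquettes above the Griffiths temperature}
\label{high}

In this section and the next, constants may depend on $\beta$ but not on $\ell$. We use the Fortuin-Kasteleyn (FK) representation, with its standard monotonicity and duality properties \cite{grimmett}. The one deep input is sharpness of the phase transition \cite{abf}, in the form of Theorems 1.2 and 1.3 of \cite{drt}:

\medskip
\noindent(S) \emph{For $\beta<\beta_c$, in the wired FK measure on a box of radius $r$, the center is connected to the boundary with probability at most $e^{-cr}$.}
\medskip

\noindent By monotonicity, the bound also holds for weaker couplings and conditionally on any configuration outside the box. By duality it holds for dual paths when $\beta>\beta_c$.

Fix $\beta<\beta_c$. We will write $\max\Phi-\Phi$ as a sum of non-negative terms, one for each plaquette. The reference beliefs come from an unrolled lattice.

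\subsection{The tree of plaquettes}

Start from a root plaquette $P$ and glue a new plaquette on every free side, indefinitely. Corners acquire infinite degree, while all other sites have degree four. Put couplings $K_{xy}\in[-\beta,\beta]$ on the bonds, only finitely many of them non-zero. We call the marginal on $P$ of this zero field Ising model a \emph{tree measure}.

Let $e_1,\dots,e_4$ be the sides of $P$ in cyclic order. Put $X=e_1\cup e_3$ and $Y=e_2\cup e_4$, so that $V=X\cap Y$ is the set of corners. Write $p\approx_\eta\tilde p$ if $e^{-\eta}\le p/\tilde p\le e^\eta$.

\begin{lemma}\label{mix}
There is $c_0>0$ such that, for each $\epsilon>0$ and all large $\ell$, every tree measure $p$ has the following properties, with $\eta=e^{-c_0\ell}$.

(i) $p_X\approx_\eta p_{e_1}\otimes p_{e_3}$, $p_Y\approx_\eta p_{e_2}\otimes p_{e_4}$, and $p_V\approx_\eta$ the uniform measure.

(ii) $p_{X\cup Y}\approx_{\epsilon\ell}\tilde p$, where $\sigma_X$ and $\sigma_Y$ are independent under $\tilde p$ given $\sigma_V$.
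\end{lemma}

\begin{proof}
We first recall Newman's coupling \cite{newman}. Pin the spins of a set $A$. The FK measure of the signed model is the ferromagnetic one, with couplings $|K|$ and with $A$ wired, conditioned on the decreasing event that all open bonds can be satisfied. It is therefore dominated by the ferromagnetic one, also conditionally on revealed bonds.

Take two pinnings that differ only on $A'\subset A$. Reveal the cluster of $A'$ in the dominating measure bond by bond, using the same uniform variables for the three measures. The wiring does not count as a connection. When the exploration stops, all bonds leaving the cluster are closed in the three configurations. The two spin configurations can then be chosen equal outside the cluster.

(i) Call \emph{corridor} the straight lattice path joining the centers of two adjacent plaquettes. It is \emph{clear} if none of its sites is connected to distance $\ell/8$ in the dominating measure. Two adjacent plaquettes form an ordinary rectangle. So by (S), a corridor crossing an unpinned side fails to be clear with probability at most $e^{-c\ell}$, whatever happens outside that rectangle.

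The corridors form a 4-regular tree. Suppose that no infinite ray of clear corridors leaves the root through a given unpinned side. Then there is a minimal cutset of $k\ge1$ corridors that are not clear. There are at most $3^k$ such cutsets, and each contains at least $k/7$ corridors that pairwise share no plaquette. Hence the ray exists with probability at least $1-e^{-c\ell}$.

Clear rays through $e_2$ and $e_4$ cut the graph in two, and no open path joins $e_3$ to $e_1$ or to its neighbors. A third ray, through $e_1$, also separates the two corners of $e_1$.

Pin only $e_3$. With probability $1-O(e^{-c\ell})$, the corners of $e_1$ lie in two different clusters that contain no pinned site. Their law given $\sigma_{e_3}$ is thus uniform up to $O(e^{-c\ell})$.

Now pin $X$, and flip a site $x\in e_1$ that is not a corner. This multiplies $p(\sigma_{e_1}|\sigma_{e_3})$ by
\[
\Bigl\langle\exp\Bigl(-2s_x\sum_yK_{xy}s_y\Bigr)\Bigm|\sigma_X\Bigr\rangle\in[e^{-8\beta},e^{8\beta}].
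\]
By the coupling, this factor changes by $O(e^{-c\ell})$ when $\sigma_{e_3}$ is changed. Two configurations of $e_1$ with the same corners differ by fewer than $\ell$ such flips. So $p(\sigma_{e_1}|\sigma_{e_3})$ depends on $\sigma_{e_3}$ only through a factor $1+O(\ell e^{-c\ell})$. The same holds for the other sides, which proves (i).

(ii) Let $r=\lfloor\epsilon'\ell\rfloor$ with $\epsilon'$ small. Remove from each side its corners and the $r$ sites next to each corner, and call the rest its \emph{middle}. Pin $V$ and the four middles. Around each middle, the sites at distance $\lfloor r/2\rfloor$ form a contour. The box of radius $r/4$ around a site of this contour is an ordinary box with no pinned site. By (S), an open path from a neighbor of that middle to another middle has probability at most $C\ell e^{-cr}$.

The flipping argument now shows that, given $\sigma_V$, the joint law of the middles of $X$ and those of $Y$ is within a factor $2$ of a product. Each of the $8r$ remaining spins takes either value with conditional probability at least $(1+e^{8\beta})^{-1}$. Making these spins independent and uniform therefore changes the measure by a factor of at most $e^{Cr}$. Take $\epsilon'$ small enough.
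\end{proof}

\subsection{An entropy inequality}

For a distribution $b$ on $P$ and a set $R\subset P$, let $D_R$ be the relative entropy of $b_R$ with respect to $p_R$.

\begin{lemma}\label{ent}
For all large $\ell$ there is $\gamma_\ell>0$ such that, for every tree measure $p$ and every $b$,
\begin{equation}
D_P-\frac12\sum_eD_e+\frac14\sum_iD_i\ \ge\ \gamma_\ell D_P .
\label{key}
\end{equation}
\end{lemma}

\begin{proof}
We use the perturbation argument of Holley and Stroock \cite{hs}. For $R\subset S$ and $f=b_S/p_S$,
\[
D_S-D_R=\inf_u\ \bigl\langle f\log(f/u)-f+u\bigr\rangle_{p_S},
\]
where $u$ ranges over positive functions of $\sigma_R$. The integrand is non-negative. Replace $p_S$ by $\tilde p\approx_\eta p_S$, keeping $f$ fixed. Then each $D_S-D_R$, including $D_S$ itself, changes by a factor of at most $e^{\eta}$. For small $\eta$, each $D_R$ thus changes by at most $C\eta D_S$. The new quantities are relative entropies with respect to $\tilde p$, up to the common factor $\langle f\rangle_{\tilde p}$.

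First take $S=X$, and let $V_k$ be the pair of corners of $e_k$. For a product reference measure, $D_X-D_{e_1}-D_{e_3}$ is the mutual information of the two sides. It is at least that of their corners, which is $D_V-D_{V_1}-D_{V_3}$. The same holds for $Y$. By Lemma~\ref{mix}(i),
\[
\tfrac12(D_X+D_Y)-\tfrac12\sum_eD_e\ \ge\ D_V-\tfrac12\sum_kD_{V_k}-C\eta D_P .
\]

Next take $S=V$. For the uniform measure, strong subadditivity gives $D_{ij}+D_{ik}-D_i\le D_{ijk}$, where $j,k$ are the corners adjacent to $i$. By Han's inequality the four triples have total relative entropy at most $3D_V$. Averaging over $i$ and returning to $p$,
\[
D_V-\tfrac12\sum_kD_{V_k}+\tfrac14\sum_iD_i\ \ge\ \tfrac14D_V-C\eta D_P .
\]

Finally take $S=X\cup Y$. For the measure $\tilde p$ of Lemma~\ref{mix}(ii) we have $D_X+D_Y\le D_S+D_V$, that is, $(D_S-D_X)+(D_S-D_Y)\ge D_S-D_V$. Returning to $p$,
\[
D_S-\tfrac12(D_X+D_Y)\ \ge\ \tfrac12e^{-2\epsilon\ell}(D_S-D_V).
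\]
Add the three inequalities and the non-negative term $D_P-D_S$. The left side of (\ref{key}) is at least $(\frac14e^{-2\epsilon\ell}-Ce^{-c_0\ell})D_P$. Take $\epsilon=c_0/4$.
\end{proof}

\subsection{The paramagnetic fixed point}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Consider messages $\nu_{P\to e}(\sigma_e)$ that are even under spin flip and defined up to constants. Let $P(e)$ be the plaquette across $e$ from $P$. The update and the beliefs are
\begin{equation}
e^{\nu_{P\to e}}=\sum_{\sigma_{P\setminus e}}\exp\Bigl(W_P+\sum_{e'\ne e}\nu_{P(e')\to e'}\Bigr),\qquad
p_P\propto\exp\Bigl(W_P+\sum_e\nu_{P(e)\to e}\Bigr).
\label{update}
\end{equation}
Let $\mathcal M$ be the closure of the set of messages obtained from $\nu=0$ by finitely many parallel updates, each at its own inverse temperature in $[0,\beta]$.

Unrolling the updates shows that, for messages in $\mathcal M$, each $p_P$ is a limit of tree measures. Likewise each $e^{\nu_{P\to e}}$ is proportional to a side marginal of such a limit. At fixed $\ell$, tree measures are uniformly bounded below, by Lemma~\ref{mix}(i) for the corners and by bounded degree for the other sites. Hence $\mathcal M$ is compact, and (\ref{key}) holds throughout $\mathcal M$.

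Consider the inverse temperatures in $[0,\beta]$ at which (\ref{update}) has a fixed point in $\mathcal M$. This set contains $0$ and is closed. To see that it is open, linearize at such a fixed point. Let $f_e$ be the variations of the messages entering $P$, and let $f=\sum_ef_e$. The outgoing variations are $E_ef-f_e$. Since $f$ is even, $E_if$ is constant, and expanding (\ref{key}) to second order gives $\sum_e\Var E_ef\le2(1-\gamma_\ell)\Var f$. Therefore
\[
\sum_e\Var(E_ef-f_e)=\sum_e\Var E_ef-2\Var f+\sum_e\Var f_e\le\sum_e\Var f_e-2\gamma_\ell\Var f .
\]
Two sides share at most one site, so their non-constant even monomials are distinct. Thus $\Var f>0$ unless every $f_e$ is constant.

Summing over $P$, the linearized update is a strict contraction. At nearby temperatures the update therefore contracts a small ball around the old fixed point into itself. Iterating from that point gives a new fixed point, which lies in $\mathcal M$. So a fixed point in $\mathcal M$ exists on all of $[0,\beta]$.

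At a fixed point the beliefs are consistent, with $p_e\propto\exp(\nu_{P\to e}+\nu_{P(e)\to e})$ and $p_i=1/2$. Hence $\sum_P\log p_P-\sum_e\log p_e+\sum_i\log p_i$ equals $\sum_PW_P$ up to a constant. For any consistent $b$ this gives
\[
\Phi(p)-\Phi(b)=\sum_P\Bigl(D_P-\frac12\sum_eD_e+\frac14\sum_iD_i\Bigr)\ge\gamma_\ell\sum_PD_P ,
\]
so $p$ is the only maximizer.
\end{proof}

\section{Large plaquettes below the Griffiths temperature}
\label{low}

Fix $\beta>\beta_c$ and $J\equiv1$. We must prove (\ref{crit}) for large $\ell$. The idea is that a long side reveals the phase of the plaquette, while a single corner does not. The counting numbers then penalize any mixture of the two phases. Let $\psi=\lim N^{-1}\log Z$ for the ferromagnet.

\begin{lemma}\label{lower}
$\varphi^*\ge\ell^2\psi-C\ell^{1/4}$.
\end{lemma}

\begin{proof}
Use the marginal of the plus state $\mu$, and let $s$ be its entropy per site. In a large array of plaquettes, the interiors are independent given the sides, and there are two sides per plaquette. So $\ell^2s\le H(\mu_P)-H(\mu_{\partial P})+2H(\mu_e)$, where $\partial P$ is the union of the four sides. Since $\ell^2\psi=\ell^2s+\langle W_P\rangle$,
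\[
\varphi(\mu_P)\ge\ell^2\psi-\bigl[4H(\mu_e)-H(\mu_{\partial P})\bigr].
\]

The magnetization at the center of a box of radius $r$ with plus boundary exceeds that of $\mu$ by at most $Ce^{-cr}$. Indeed, by (S) for dual paths, with probability $1-Ce^{-cr}$ the box contains a circuit of the infinite cluster around its center. One then conditions on the outermost circuit of plus spins and uses monotonicity.

Remove $r=\lceil\ell^{1/4}\rceil$ sites from both ends of each side. This changes the bracket by $O(r)$. On the four remaining segments, $\mu$ is dominated by the product of the plus boundary measures on their disjoint $r/3$-neighborhoods. Under a monotone coupling, the two measures differ on the segments with probability at most $C\ell e^{-cr}$. The joint and the separate entropies of the segments therefore agree with those of a product measure up to $o(1)$. So the bracket is $O(r)$.
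\end{proof}

Now let $r=\lfloor\sqrt\ell\rfloor$. On each side mark $k\ge c\sqrt\ell$ sites, symmetrically placed and at least $5r$ apart. Let $S_e$ be the mean of the marked spins of $e$.

There is $\theta>0$ such that a site is FK-connected to distance $r$ with probability at least $\theta$, whatever the bonds beyond distance $2r$. To see this, note that by (S) the surrounding dual circuits longer than a large constant have total probability at most $1/2$. The shorter ones are excluded by opening a bounded number of bonds.

Call a configuration of a plaquette \emph{good} if all four $S_e$ are at least $\theta/4$, or all four are at most $-\theta/4$. Call it \emph{bad} otherwise.

\begin{lemma}\label{upper}
For large $\ell$, every distribution $b$ on a plaquette satisfies $\varphi(b)+c\sqrt\ell\;b(\mathrm{bad})\le\ell^2\psi+\log2$.
\end{lemma}

\begin{proof}
Take the Gibbs measure on an $M\times M$ array of plaquettes with free boundary. Generate it from the FK measure by attaching independent signs to the sites and giving each cluster the sign of its first site. For a plaquette not at the boundary, consider the following events.
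\begin{enumerate}
\item Within distance $2r$ of the plaquette there is no dual path of diameter $r$ or more.
\item On each side at least $\theta k/2$ marked sites are connected to distance $r$.
\item On each side the other marked spins have a sum of modulus at most $\theta k/4$.
\end{enumerate}
On the first event, the sites counted in the second belong to a single cluster, since otherwise a long dual path would separate two of them. So the three events together imply that the plaquette is good.

Condition on all bonds and signs beyond distance $3r$ from the plaquette. The first event fails with probability at most $e^{-c\sqrt\ell}$, by (S). So does the second, by comparison with a binomial variable. So does the third, by Hoeffding's inequality, because those spins lie in distinct small clusters.

Let $\mathcal N$ count the bad plaquettes not at the boundary. Split the plaquettes into four classes according to the parities of their coordinates. Within a class the $3r$-neighborhoods are disjoint. H\"older's inequality gives $\langle e^{a\mathcal N}\rangle\le2^{M^2}$ for $a=c'\sqrt\ell$.

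Next we build a true probability measure $\pi$ from $b$, by Markov extensions as in \cite{schlijper}. Place reflected copies of $b$ on the plaquettes, and glue those of each row as a Markov chain. Consecutive rows are mirror images, so they induce the same law on the whole line between them. The rows can therefore be glued as a Markov chain too. Then
\[
H(\pi)=\sum_PH(b_P)-\sum_{e\ \rm vertical}H(b_e)-\sum_{\rm lines}H(\pi_{\rm line}),
\]
where the last two sums run over inner sides and inner horizontal lines. By strong subadditivity, $H(\pi_{\rm line})$ is at most the sum of $H(b_e)$ over its sides minus the sum of $H(b_i)$ over its inner corners. So $H(\pi)-\beta\langle\mathcal H\rangle_\pi\ge M^2\varphi(b)-O(M)$ at fixed $\ell$.

The Gibbs variational principle gives
\[
H(\pi)-\beta\langle\mathcal H\rangle_\pi+a\langle\mathcal N\rangle_\pi\le\log Z+\log\langle e^{a\mathcal N}\rangle .
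\]
Divide by $M^2$ and let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Suppose that for arbitrarily large $\ell$ some maximizer $b$ of $\varphi$ has all $m_x=0$. By Lemmas~\ref{lower} and \ref{upper}, $b(\mathrm{bad})\le C\ell^{-1/4}$.

Let $\omega=\pm1$ be the sign of $S_{e_1}$, with ties set to $+1$. Each side determines $\omega$ on good configurations, so $H(\omega|\sigma_e)\to0$ by Fano's inequality. Since $\langle S_{e_1}\rangle=0$, both values of $\omega$ have probability at least $\theta/6$ for large $\ell$.

Let $b^\pm$ be $b$ conditioned on $\omega=\pm1$. For every region $R$,
\[
H(\sigma_R)=H(\sigma_R|\omega)+H(\omega)-H(\omega|\sigma_R).
\]
The coefficients of the entropies in (\ref{phi}) add up to zero, so $H(\omega)$ cancels from $\varphi$. Using $\varphi(b)=\varphi^*$, we obtain
\[
\sum_\pm b(\omega=\pm1)\bigl[\varphi^*-\varphi(b^\pm)\bigr]+\frac14\sum_iH(\omega|s_i)=\frac12\sum_eH(\omega|\sigma_e)\longrightarrow0 .
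\]
All the terms on the left are non-negative. Hence $\varphi^*-\varphi(b^\pm)\to0$ and $H(\omega|s_i)\to0$. By Lemma~\ref{corner}, the first limit forces all four values of $(\omega,s_i)$ to have probability at least $\theta\delta/6$. This contradicts the second limit. So (\ref{crit}) holds for all large $\ell$.
\end{proof}

The same proofs apply to any bounded distribution of the couplings. If $J_{\max}>0$ is the largest modulus in its support, then $\beta_{\rm SG}(\ell)\to\beta_c/J_{\max}$. When only $-J_{\max}$ lies in the support, one flips a sublattice before using Lemma~\ref{rare}.

\section{Overlapping regions}
\label{overlap}

When $n\times n$ squares overlap, even the smallest regions are large, and the corner argument is not available. Frustration provides another mechanism.

\begin{proof}[Proof of Theorem~\ref{over}]
Take cells of $5n\times5n$ sites, and assign each region to the cell containing its lower left site. Write the energy as a sum over elementary plaquettes, each carrying half of its four bonds. Share each plaquette term equally among the $n\times n$ squares containing it. Then $\varphi=-\beta\mathcal E+\mathcal S$, where $\mathcal E$ and $\mathcal S$ are the energy and the CVM entropy of a cell.

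At the center of each cell put an \emph{island} $I$ of $(n-1)\times(n-1)$ sites, and call the remaining sites the \emph{sea}. The $4(n-1)$ bonds joining $I$ to the sea get alternating signs around $I$. All other bonds get $J=1$.

The frustrated plaquettes are exactly those containing two consecutive joining bonds. So $\mathcal E$ is minimal when these have one violated bond and all others have none. Every bond that is not a joining bond lies in an unfrustrated plaquette. Minimal energy therefore forces, in each $n\times n$ square, a common spin $s$ on the sea and a common spin $s'$ on the island. Here we use that both parts of such a square are connected. Conversely, all four values of $(s,s')$ give the minimal energy $\mathcal E_0$.

Consider beliefs with $\mathcal E=\mathcal E_0$. Every $n\times(n-1)$ rectangle meets the sea. By consistency, $s$ has the same law in all the $n\times n$ squares, and $(s,s')$ has the same law in all those that meet $I$. The regions meeting $I$ have total counting number
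\[
(2n-2)^2-2(2n-2)(2n-3)+(2n-3)^2=1,
\]
so the other regions of the cell have total $-1$. The only region that misses the sea is $I$ itself, with counting number $+1$. Therefore
\[
\mathcal S=H(s,s')-H(s)+\bigl[H(s')-H(s,s')\bigr]=H(s')-H(s).
\]
This vanishes if all $m_x=0$. It equals $\log2$ if the sea is plus and the islands are independent and uniform, which gives $\varphi_0=-\beta\mathcal E_0+\log2$.

For large $\beta$, every belief with all $m_x=0$ has $\varphi<\varphi_0$. Otherwise a limit point as $\beta\to\infty$ would have all $m_x=0$, $\mathcal E=\mathcal E_0$ and $\mathcal S\ge\log2$. Lemma~\ref{rare} now applies. With Gaussian couplings every multiple of the pattern lies in the support, so the conclusion holds at any $\beta>0$.
\end{proof}

\section{Summary and Conclusions}
\label{end}

We determined the limit of the CVM critical temperature on the 2D EA model as the plaquettes grow. It is the Griffiths temperature, for every positive density of ferromagnetic bonds. The same sequence of approximations gives the exact free energy of the spin glass and the exact critical point of the ferromagnet. Its critical temperatures nevertheless converge to a point where the spin glass does not order. The appearance of local magnetizations on large samples therefore cannot be extrapolated to locate a spin glass transition.

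For elementary plaquettes the single instance instability tends to $\beta_K\simeq0.412$, with a correction of order $1/\log L$. Its agreement with the population dynamics value $0.78$, reported in \cite{source} and questioned in \cite{lage}, does not survive the thermodynamic limit. Neither does the return of the paramagnetic solution as the global minimum at low temperature. Our lower bounds on $\qEA$ come from rare domains and are very small, and $\log L$ only doubles between $L=16$ and $L=256$. There is thus no conflict with the data of \cite{source}.

Several questions remain open. For $\ell=1$ we proved local stability for $\beta<\beta_K$, but did not exclude an earlier first order transition. For overlapping squares we proved that every level orders, but not that the threshold converges to $\beta_c$. Finally, our results concern the free energy and its minimizers. They do not determine where a given GBP schedule stops converging, nor whether this is related to the average case value $\beta_{\rm CVM}\simeq1.22$ of \cite{source}.

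\begin{thebibliography}{99}
\bibitem{griffiths} R. B. Griffiths, Phys. Rev. Lett. \textbf{23}, 17 (1969).
\bibitem{desantis} E. De Santis, Electron. J. Probab. \textbf{6}, paper 6 (2001).
\bibitem{kikuchi} R. Kikuchi, Phys. Rev. \textbf{81}, 988 (1951).
\bibitem{pelizzola} A. Pelizzola, J. Phys. A \textbf{38}, R309 (2005), arXiv:cond-mat/0508216.
\bibitem{yedidia} J. S. Yedidia, W. T. Freeman and Y. Weiss, IEEE Trans. Inf. Theory \textbf{51}, 2282 (2005).
\bibitem{schlijper} A. G. Schlijper, Phys. Rev. B \textbf{27}, 6841 (1983); J. Stat. Phys. \textbf{35}, 285 (1984); J. Stat. Phys. \textbf{40}, 1 (1985).
\bibitem{brush} R. Kikuchi and S. G. Brush, J. Chem. Phys. \textbf{47}, 195 (1967).
\bibitem{votyakov} E. V. Votyakov, \emph{A universal cluster variation solver in the Hadamard basis: controlled accuracy for the Ising model in two and three dimensions}, arXiv:2612.15298.
\bibitem{rcvm} T. Rizzo, A. Lage-Castellanos, R. Mulet and F. Ricci-Tersenghi, \emph{Replica Cluster Variational Method}, arXiv:0906.2695.
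\bibitem{source} E. Dom\'inguez, A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi and T. Rizzo, \emph{Characterizing and Improving Generalized Belief Propagation Algorithms on the 2D Edwards-Anderson Model}, arXiv:1110.1259.
\bibitem{zhouwang} H. Zhou and C. Wang, \emph{Region graph partition function expansion and approximate free energy landscapes: Theory and some numerical results}, arXiv:1204.1818.
\bibitem{lage} A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi and T. Rizzo, \emph{Replica Cluster Variational Method: the Replica Symmetric solution for the 2D random bond Ising model}, arXiv:1204.0439.
\bibitem{dual} A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi and T. Rizzo, \emph{A very fast inference algorithm for finite-dimensional spin glasses: Belief Propagation on the dual lattice}, arXiv:1102.3305.
\bibitem{grimmett} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
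\bibitem{abf} M. Aizenman, D. J. Barsky and R. Fern\'andez, J. Stat. Phys. \textbf{47}, 343 (1987).
\bibitem{drt} H. Duminil-Copin, A. Raoufi and V. Tassion, Ann. of Math. \textbf{189}, 75 (2019), arXiv:1705.03104.
\bibitem{newman} C. M. Newman, \emph{Disordered Ising systems and random cluster representations}, in \emph{Probability and Phase Transition}, edited by G. Grimmett (Kluwer, 1994).
\bibitem{hs} R. Holley and D. Stroock, J. Stat. Phys. \textbf{46}, 1159 (1987).
\end{thebibliography}

\end{document}
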